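# Sharp error estimates for POD-DL-ROMs in terms of the latent dimension: what a smooth decoder gains over POD

Claude

*Autonomous unpublished manuscript*

**Abstract.** POD-DL-ROMs compress the solutions of a parametrized PDE twice: linearly to $N$ POD coefficients, then nonlinearly to $n$ latent coordinates. Their error analysis, due to Brivio, Fresca, Franco and Manzoni, assumes that the second step is lossless, with a very smooth decoder and a rougher encoder. We determine how much such a pair can compress. Let the solution be $C^r$ in $d$ parameters, with Kolmogorov widths $O(N^{-\alpha})$. Let the latent coordinates be bounded in $C^\rho$ and the decoder in $C^s$, where $\rho\le r<s\min\{\rho,1\}$. We prove that the optimal worst-case error has exact order $n^{-\max\{\alpha,\kappa r/d\}}$, for an explicit $\kappa=\kappa(r,\rho,s)$. If the encoder is as smooth as the solution map, then $\kappa=1$ and the rate is that of POD. Otherwise $\kappa>1$, but $\kappa\le 2r/\rho-1$ for very smooth decoders. For linear transport, we show that a lossless embedding of $N$ POD coefficients with bounded norms requires, and is achieved with, $n\asymp N^{1/\kappa}$.

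**Keywords** Reduced order modeling, autoencoders, POD, Kolmogorov barrier, manifold widths, approximation bounds

## 1 Introduction

Linear reduced order models (ROMs), such as those based on proper orthogonal decomposition (POD), are limited by the Kolmogorov widths of the solution manifold. These decay slowly when the solution depends roughly on parameters and time, as it does in transport problems [12]. Deep learning-based ROMs (DL-ROMs) replace the linear space by the range of a nonlinear decoder. In a POD-DL-ROM [10], an autoencoder maps $N$ POD coefficients to $n$ latent coordinates and back.

Brivio, Fresca, Franco and Manzoni [4] explain the efficiency of this scheme through a *perfect embedding assumption*. It states that the POD coefficients are reproduced exactly by a $C^{s'}$ encoder and a $C^s$ decoder, with $s\gg s'\ge2$, and it is used with $n\ll N$. The roughness of the problem is then confined to a map with few outputs.

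The assumption is not verified in [4], and the norms of the two maps enter the constants of the estimates. This leaves open how small $n$ can be, compared with $N$, when those norms stay bounded. We answer this question with matching upper and lower bounds.

### 1.1 Literature review and existing results

For Lipschitz encoders and decoders, the reference result is the following.

**Theorem (Cohen, DeVore, Petrova, Wojtaszczyk [7]).** *Suppose that a compact subset of a Hilbert space is covered by $2^n$ balls of radius $\varepsilon$. Then the optimal uniform error of autoencoders with latent dimension $26n$ and $2$-Lipschitz encoder and decoder is at most $3\varepsilon$.*

For a Hölder solution map with finitely many parameters, this gives exponential convergence in $n$. Other classes of decoders have been studied as follows:

- (i) Franco, Manzoni and Zunino [9] show that $2d+1$ latent coordinates suffice for Lipschitz solution maps of $d$ parameters, if the encoder and decoder need only be continuous.
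- (ii) Widths with a Lipschitz constraint on the decoder alone appear in [15, 18]. Linear encoders with nonlinear decoders are analyzed in [1, 8].
- (iii) The closest work is that of Buchfink, Glas and Haasdonk [5]. They observe that a polynomial decoder of degree $m$ has its range in a space of dimension $O(n^m)$, which bounds its error from below. This argument does not cover general smooth decoders.
- (iv) The complexity bound of [4] has been carried over to time-dependent bases in [13].

To our knowledge, no sharp rate was known for decoders bounded in $C^s$ with $s>1$.

### 1.2 Overall idea and paper structure

We approximate a $C^r$ solution map by $\Psi\circ\phi$. The reduced map $\phi$ takes values in $\mathbb R^n$ and is bounded in $C^\rho$, while the decoder $\Psi$ is bounded in $C^s$. A $C^{s'}$ encoder corresponds to $\rho=\min\{r,s'\}$. Our main result, Theorem 3.5, shows that over all solution maps with widths at most $N^{-\alpha}$,

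$$\text{optimal error}\ \asymp\ n^{-\max\{\alpha,\ \kappa r/d\}} .$$

For large $s$ the gain factor is

$$\kappa=\frac{m_*(m_*-1)}{2\,(m_*-r/\rho)},\qquad m_*=\lfloor 2r/\rho\rfloor . \tag{1}$$

Thus, when regularity is what limits the POD decay, $n$ latent coordinates are worth $n^\kappa$ POD modes.

Both bounds come from one count. The $j$-th derivative of the decoder at a point is described by $n^j$ vectors. With a budget of $h^{-d}$ vectors, we can therefore record it on a parameter grid of step $hn^{j/d}$. For the lower bound, we interpolate each derivative on its own grid, using the classical Abel–Goncharov scheme (see [6] for the multivariate case). For the upper bound, we let the latent coordinates store the position of the parameter within these nested grids.

We use two classical results. The use of the first for lower bounds in approximation follows [14, 16].

**Theorem (Warren [16], in the form given in [11]).** *A family of $m$ real polynomials of degree at most $\Delta$ in $v\le m$ variables takes at most $(8e\Delta m/v)^v$ sign patterns in $\{-1,0,1\}^m$.*

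**Theorem (Assouad [2]).** *For $0<\rho<1$ there are $n_0$, $C$ and $w:[0,1]^d\to\mathbb R^{n_0}$ such that $C^{-1}\|x-y\|^\rho\le\|w(x)-w(y)\|\le C\|x-y\|^\rho$.*

Section 2 fixes the setting. Section 3 proves a decomposition formula, the lower bounds and the upper bound. Section 4 compares the outcome with other strategies, and Section 5 determines the minimal latent dimension for transport.

## 2 An overview of ROMs with smooth decoders

### 2.1 Problem formulation

We collect parameters and time in $x=(\boldsymbol\mu,t)\in X=[0,1]^d$, and write $\mathcal G:X\to H$ for the parameter-to-solution map. Here $H$ is a real, separable, infinite-dimensional Hilbert space. It contains a copy of every discrete solution space, so our constants do not depend on a mesh.

All spaces $\mathbb R^n$ are Euclidean, and derivatives are measured in the operator norm. For $a>0$, $k_a=\lceil a\rceil-1$ and a map $f$ on a convex set, let

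$$\|f\|_a=\max\Big\{\max_{0\le j\le k_a}\sup\|D^jf\|,\ \sup_{y\ne z}\frac{\|D^{k_a}f(y)-D^{k_a}f(z)\|}{\|y-z\|^{a-k_a}}\Big\}.$$

For integer $a$ this is a $W^{a,\infty}$ norm. The following elementary rules hold with constants independent of all dimensions.

- **(R1)** If $a\le b$, then $\|f\|_a\le2\|f\|_b$. If $\max\{a,b\}\ge1$, then $\|f\circ g\|_{\min\{a,b\}}\le C(a,b,\|g\|_b)\|f\|_a$.
- **(R2)** If $\ell\le1$ and $\|D^if\|\le A\ell^{-i}$ for $0\le i\le\lceil a\rceil$, then $\|f\|_a\le2A\ell^{-a}$.
- **(R3)** For $A\ge1$, replacing $(\phi,\Psi)$ by $(\phi/A,\Psi(A\,\cdot))$ preserves $\Psi\circ\phi$ and multiplies $\|\Psi\|_s$ by at most $A^s$.
- **(R4)** A sum $\sum_l\Psi_l\circ\phi_l$ equals $\Psi\circ\phi$, with $\phi=(\phi_l)_l$ and $\Psi(z)=\sum_l\Psi_l(z_l)$. Latent dimensions add, and norms are subadditive.

Smooth radial cutoffs $\zeta(z)=\zeta_0(\|z\|^2)$ also have dimension-free norms. We use them to truncate linear and polynomial maps outside a ball.

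### 2.2 Linear and smooth reducibility measures

Let $d_N(\mathcal G)$ be the Kolmogorov $N$-width of $\mathcal G(X)$. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of the correlation operator $\int_X\mathcal G\otimes\mathcal G\,dx$. The POD error is

$$\tau_N(\mathcal G)=\Big(\sum_{i>N}\sigma_i^2\Big)^{1/2}=\min_{\dim V\le N}\|\operatorname{dist}(\mathcal G,V)\|_{L^2(X)}.$$

**Definition 1.** For $q\in\{2,\infty\}$, the *smooth width* $e_q(\mathcal G;n,B)$ is the infimum of $\|\mathcal G-\Psi\circ\phi\|_{L^q(X;H)}$ over all

$$\phi:X\to\mathbb R^n,\quad\|\phi\|_\rho\le1,\qquad\Psi:\mathbb R^n\to H,\quad\|\Psi\|_s\le B .$$

By (R3), the normalization of $\phi$ loses no generality. When $\|\mathcal G\|$ is bounded above and away from zero, as in [4], the $L^2$ error is equivalent to the relative error $\mathcal E_R$ used there.

**Definition 2.** For a positive nonincreasing sequence $\gamma$, let

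$$\mathcal K_\gamma=\{\mathcal G:\ \|\mathcal G\|_r\le1,\ d_N(\mathcal G)\le\gamma_N\text{ for all }N\ge1\}.$$

## 3 Main results

Set $\bar\rho=\min\{\rho,1\}$ and $k=\lceil s\rceil-1$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d,r,\rho,s$.

**Assumption 1 (Regularity).** $0<\rho\le r<\bar\rho s$.

In particular, $s>1$ and $k\ge1$. For $\rho\ge1$, the last inequality says that the decoder is smoother than the solution map. If instead $s\le r$, one can take $\phi$ proportional to $x$ and use an extension of $\mathcal G$ as decoder, with no error.

For a length $0<h\le1$ in parameter space and real numbers $n,B\ge1$, define

$$\ell_i=\min\{1,hn^{i/d}\},\qquad\Theta_j=(\ell_0\cdots\ell_{j-1})^\rho\,\ell_j^{\bar\rho(s-j)},\qquad\Theta(h,n)=\max_{0\le j\le k}\Theta_j,$$

$$h_*=h_*(n,B)=\min\{h\in(0,1]:\ h^r\le B\,\Theta(h,n)\}.$$

We will see that $h_*$ is the finest scale that the ROM can resolve. To compute it, introduce the exponents

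$$(a_{jm},b_{jm})=\begin{cases}\big(\rho m,\ \tfrac12\rho m(m-1)\big),&0\le m\le j,\\[2pt]\big(\rho j+\bar\rho(s-j),\ \tfrac12\rho j(j-1)+\bar\rho j(s-j)\big),&m=j+1,\end{cases}$$

and the *gain factor*

$$\kappa=\max_{0\le j\le k}\ \min_{m:\,a_{jm}>r}\ \frac{b_{jm}}{a_{jm}-r}. \tag{2}$$

The following two auxiliary results are proved in Appendix A.

**Proposition 1.** *We have*

$$h_*(n,B)=\min_{0\le j\le k}\ \max_{m:\,a_{jm}>r}\ \big(Bn^{b_{jm}/d}\big)^{-1/(a_{jm}-r)}. \tag{3}$$

*In particular, $h_*(n,1)=n^{-\kappa/d}$ and $\log(1/h_*)\le C\log(nB)$, and $h_*$ changes by a bounded factor when $n$ and $B$ do. Moreover, for some $\epsilon_0=\epsilon_0(r,\rho,s)>0$:*

- *(a) $\Theta(h,n)\le\Theta(h,An)\le A^C\Theta(h,n)$ for $A\ge1$.*
- *(b) $B\,\Theta(h,n)\le(h/h_*)^{\epsilon_0}h^r$ for $h\le h_*$.*
- *(c) $h^r\le\max\{h,h_*/h\}^{\epsilon_0}B\,\Theta(h,n)$ for $h_*\le h\le n^{-1/d}$.*
- *(d) $\kappa=1$ if $\rho=r$, and $\kappa>1$ if $\rho<r$. If $\bar\rho s>2r$, then $\kappa$ is given by (1), and it satisfies $m_*-1\le\kappa<m_*$ and $\kappa\le2r/\rho-1$.*

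**Proposition 2.** *Let $j\ge1$ and $n_1\ge n$. For $\mathbf i\in\{1,\dots,n\}^{j-1}$, let $V_{\mathbf i}:\mathbb R^{n_1}\to H$ be linear maps of norm at most $1$. There are orthogonal matrices $O_{\mathbf i}$ such that the $j$-linear map*

$$T(z_0,\dots,z_{j-1})=\sum_{\mathbf i}(z_1)_{i_1}\cdots(z_{j-1})_{i_{j-1}}\,V_{\mathbf i}O_{\mathbf i}z_0$$

*on $\mathbb R^{n_1}\times(\mathbb R^n)^{j-1}$ has norm bounded by a constant depending only on $j$.*

### 3.1 The multiscale decomposition formula

We first recall Abel–Goncharov interpolation. Take points $z_0,\dots,z_J\in\mathbb R^n$ and symmetric $j$-linear maps $A_j:(\mathbb R^n)^j\to H$, for $0\le j\le J$. There is a unique polynomial $P(z)=\sum_{j\le J}c_j[z^j]/j!$ with $D^jP(z_j)=A_j$ for all $j$. Its coefficients follow from the downward recursion

$$c_j=A_j-\sum_{i>j}\frac{c_i[z_j^{\,i-j},\,\cdot\,]}{(i-j)!}.$$

We write $P(z)=\Pi((A_j),(z_j),z)$. This expression is linear in $(A_j)$ and polynomial of total degree at most $J$ in the points. Its value lies in the span of the ranges of the $A_j$.

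Given $h$, let $J$ be the largest $j\le k$ with $hn^{j/d}\le1$. For $j\le J$, let $\mathcal D_j$ be the partition of $X$ into dyadic cubes with side in $(\ell_j/2,\ell_j]$, and let $Q_j(x)\in\mathcal D_j$ contain $x$.

**Theorem 3.1.** *Let $\|\phi\|_\rho\le1$, $\|\Psi\|_s\le B$ and $0<h\le1$. For $j\le J$ and $Q\in\mathcal D_j$, there is a polynomial $T_Q(x)$ of degree at most $k$, with values in the symmetric $j$-linear maps, such that the following holds. For every $x\in X$ there are points $z_j(x)\in\mathbb R^n$ with*

$$\Big\|\Psi(\phi(x))-\Pi\big((T_{Q_j(x)}(x)),(z_j(x)),\phi(x)\big)\Big\|\le C_0B\,\Theta(h,n). \tag{4}$$

*The coefficients of all the $T_Q$ consist of at most $C_0h^{-d}$ vectors of $H$, where $C_0=C_0(d,\rho,s)\geq 1$.*

*Proof.* For $Q\in\mathcal D_j$, let $p_Q$ be the Taylor polynomial of $\phi$ of degree $\lceil\rho\rceil-1$ at the centre of $Q$. Then $\|\phi-p_Q\|\le C\ell_j^\rho$ on $Q$.

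All derivatives of $p_Q$ are bounded by $C$ on $X$, so (R1) gives $\|(D^j\Psi)\circ p_Q\|_{s-j}\le CB$. Let $T_Q$ be the Taylor polynomial of $(D^j\Psi)\circ p_Q$ of degree $k-j$ at the same centre. Then

$$\|D^j\Psi(p_Q(x))-T_Q(x)\|\le CB\ell_j^{s-j},\qquad x\in Q. \tag{5}$$

Each $T_Q$ is described by at most $Cn^j$ vectors, and $\#\mathcal D_j\le2^dh^{-d}n^{-j}$. This proves the count.

Now fix $x$ and put $z_j=p_{Q_j(x)}(x)$. Let $P$ be the interpolant with $A_j=T_{Q_j(x)}(x)$, and let $f=\Psi-P$. By (5), $\|D^jf(z_j)\|\le CB\ell_j^{s-j}$ for $j\le J$.

Let $M_j$ be the supremum of $\|D^jf\|$ over the ball of centre $\phi(x)$ and radius $C\ell_j^\rho$. These balls are nested, and the $j$-th one contains $z_j$. The mean value inequality gives

$$M_j\le CB\ell_j^{\bar\rho(s-j)}+C\ell_j^\rho M_{j+1},\qquad j\le J,\ j<k.$$

The recursion ends in one of two ways.

- If $J<k$, then $D^{J+1}f=D^{J+1}\Psi$. Hence $M_{J+1}\le B$, while $\ell_{J+1}=1$.
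- If $J=k$, then $D^kP$ is constant. The Hölder continuity of $D^k\Psi$ gives $M_k\le CB(\ell_k^{s-k}+\ell_k^{\rho(s-k)})\le CB\ell_k^{\bar\rho(s-k)}$.

In both cases, $\|f(\phi(x))\|\le M_0\le CB\sum_{j\le k}\Theta_j$. ∎

**Remark 1.** Since $k\ge1$, the remainders above involve only derivatives and Hölder seminorms. No bound on $\sup\|\phi\|$ or $\sup\|\Psi\|$ is needed, here or in Theorem 3.2.

### 3.2 Lower bounds for the error

The lower bound of [4] depends on the POD dimension of the architecture. The next one depends on the latent dimension, and holds for each individual problem.

**Theorem 3.2.** *For every $\mathcal G\in L^2(X;H)$, $0<h\le1$ and $N\ge C_0h^{-d}$,*

$$e_2(\mathcal G;n,B)\ge\tau_N(\mathcal G)-C_0B\,\Theta(h,n).$$

*In particular, if $\tau_N(\mathcal G)\ge c_1N^{-r/d}$ for all $N$, then $e_2(\mathcal G;n,B)\ge c\,h_*(n,B)^r$ for all $n,B\ge1$, where $c$ also depends on $c_1$.*

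*Proof.* Let $V$ be spanned by the vectors of Theorem 3.1. By (4),

$$\operatorname{dist}(\mathcal G(x),V)\le\|\mathcal G(x)-\Psi(\phi(x))\|+C_0B\,\Theta(h,n).$$

Taking $L^2$ norms proves the first claim. For the second, take $h=\eta h_*$ and $N=\lceil C_0h^{-d}\rceil$. By Proposition 1(b), $e_2\ge\big(c_1(2C_0)^{-r/d}-C_0\eta^{\epsilon_0}\big)h^r$. It remains to choose $\eta$ small. ∎

One might hope that a faster POD decay can be combined with the nonlinear gain. In the worst case it cannot.

**Theorem 3.3.** *There is an integer $K=K(d,r,\rho,s)$ such that, for every $\gamma$ and all $n,B\ge1$,*

$$\sup_{\mathcal G\in\mathcal K_\gamma}e_2(\mathcal G;n,B)\ge c\min\{\gamma_{Kn},\,h_*(n,B)^r\}.$$

*Proof.* We will choose $K\ge2$ large and then $\eta\in(0,1)$ small. Set $N=Kn$ and $h=\eta\min\{h_*,\gamma_N^{1/r}\}$. Split $X$ into $M=\delta^{-d}$ dyadic cubes $R$ of side $\delta\in(h/(2K),h/K]$.

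Let $0\le\psi_R\le1$ be rescaled copies of a smooth bump, supported inside $R$ and equal to $1$ on the concentric cube $\frac12R$. For $\xi=(\xi_R)_R$ with $\xi_R\in\{-1,1\}^N$, define

$$\mathcal G_\xi=AN^{-1/2}\sum_R\psi_R\,\xi_R,\qquad A=c_0\delta^r,$$

with values in $\mathbb R^N\subset H$. By (R2), $\|\mathcal G_\xi\|_r\le1$ for a small constant $c_0\le1$. The widths of $\mathcal G_\xi$ are at most $A\le\gamma_N$ and vanish from index $N$ on. Hence $\mathcal G_\xi\in\mathcal K_\gamma$.

Suppose that every $\mathcal G_\xi$ has an admissible approximation $\Psi\circ\phi$ with $L^2$ error at most $2^{-d/2}A/8$. By projection, we may assume that $\Psi$ takes values in $\mathbb R^N$. In each $\frac12R$, choose a point $x_R$ at which the squared error does not exceed its mean over $\frac12R$. The root mean square of the errors at these points is at most $A/8$.

By Proposition 1(b), $C_0B\,\Theta(h,n)\le C_0\eta^{\epsilon_0}(2K\delta)^r$, which is at most $A/8$ for small $\eta$. Let $y_R\in\mathbb R^N$ be the interpolant in (4) at $x=x_R$. Then

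$$\frac1M\sum_R\|y_R-AN^{-1/2}\xi_R\|^2\le\frac{A^2}{16}.$$

An entry with $y_{R,i}\xi_{R,i}\le0$ contributes at least $A^2/(MN)$ to the left side. So the sign pattern of $y$ differs from $\xi$ in at most $MN/16$ places. A given pattern is this close to at most $\sum_{i\le MN/16}\binom{MN}{i}\le2^{MN/2}$ vectors $\xi$. Therefore $y$ takes at least $2^{MN/2}$ sign patterns as $\xi$ varies.

On the other hand, each $R$ lies in a single cube of each $\mathcal D_j$. Hence the $MN$ entries of $y$ are fixed polynomials, of degree at most $2k+1$, in the following variables:

- the coefficients of the $T_Q$, at most $C_0h^{-d}N\le C_0MN/K$ real numbers;
- the points $x_R$, $z_j(x_R)$ and $\phi(x_R)$, at most $M(d+(k+2)n)\le CMN/K$ real numbers.

By Warren's theorem, there are at most $\exp(CMNK^{-1}\log K)$ sign patterns. For large $K$ this is less than $2^{MN/2}$, a contradiction. Thus some $\mathcal G_\xi$ has $e_2\ge2^{-d/2}A/8\ge c\min\{\gamma_N,h_*^r\}$. ∎

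### 3.3 Upper bound for the error

We now build a decoder that reaches the scale $h_*$. For dyadic $h$, a *detail at scale $h$* is a sum $g=\sum_Qg_Q$ over the dyadic cubes $Q\subset X$ of side $h$. Each $g_Q:\mathbb R^d\to H$ is required to be smooth and supported in $2Q$, to take values in a space of dimension at most $C$, and to satisfy

$$\|D^ig_Q\|\le Ch^{r-i},\qquad0\le i\le\lceil s\rceil.$$

**Lemma 1.** *Let $g$ be a detail at scale $h$, and let $n\ge1$ be real. Then $g=\Psi\circ\phi$ on $X$, with latent dimension at most $Cn$, $\|\phi\|_\rho\le1$ and $\|\Psi\|_s\le Ch^r/\Theta(h,n)$.*

*Proof.* By Proposition 1(a), we may assume that $n^{1/d}$ is a power of $2$, so that every $\ell_i$ is dyadic. By (R3), it suffices to obtain $\|\phi\|_\rho\le C$.

Choose $j$ with $\Theta_j=\Theta$. If $\rho<1$, then $\Theta_1\ge\Theta_0$, so we may take $j\ge1$. If $\rho\ge1$ and $j=0$, take $\phi(x)=x$ and $\Psi=g$, whose norm is at most $Ch^{r-s}$. From now on, $j\ge1$.

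*Step 1: separating the cubes.* Let $w(x)=x$ if $\rho\ge1$. Otherwise let $w$ be Assouad's map, translated so that $w(0)=0$. In both cases, $\|w\|_\rho\le C$ and $\|w(x)-w(y)\|\asymp\|x-y\|^{\bar\rho}$. Put $\lambda=\ell_j^{\bar\rho}$.

Write $Q^{(i)}$ for the dyadic ancestor of $Q$ of side $\ell_i$. Sort the cubes of side $h$ by the residues, modulo a large constant $\Lambda$, of the integer coordinates of $Q^{(1)},\dots,Q^{(j)}$. There are at most $\Lambda^{dj}$ classes. By (R4), we may assume that $g$ involves a single class.

For $1\le i\le j$, let $\mathcal F_i$ be the set of ancestors $Q^{(i)}$ of this class. Distinct cubes of $\mathcal F_i$ have centres at least $\Lambda\ell_i$ apart. For large $\Lambda$, we therefore have two families of cutoffs.

- The cubes $3S$, $S\in\mathcal F_i$, are disjoint. Take $\eta_S$ supported in $3S$ and equal to $1$ on $2S$, with $\|D^a\eta_S\|\le C\ell_i^{-a}$.
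- The sets $w(2R\cap X)$, $R\in\mathcal F_j$, lie in balls of radius $C\lambda$ whose doubles are disjoint. Take $\chi_R$ equal to $1$ on the ball and supported in its double, with $\|D^a\chi_R\|\le C\lambda^{-a}$.

*Step 2: the reduced map.* For $S\in\mathcal F_1$, let $g^S=\sum_{Q\subset S}g_Q$. This function is supported in $2S$ and has at most $n$ terms. Its values therefore lie in the range of a linear isometry $U_S:\mathbb R^{n_1}\to H$, with a common $n_1$ satisfying $n\le n_1\le Cn$.

For $1\le i<j$ and $S\in\mathcal F_i$, let $\pi_i(S)\in\{1,\dots,n\}$ label the position of $S$ in its ancestor of side $\ell_{i+1}$. With $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, define

$$z_0(x)=h^{\rho-r}\sum_{S\in\mathcal F_1}U_S^*g^S(x),\qquad z_i(x)=\ell_i^\rho\sum_{S\in\mathcal F_i}\eta_S(x)\,\mathbf e_{\pi_i(S)}\quad(1\le i<j).$$

In each sum the supports are disjoint. Hence $\|z_i\|_\rho\le C$ by (R2), and $\|z_i(x)\|\le C\ell_i^\rho\le C\lambda$. Set $z=(z_0,\dots,z_{j-1})$ and $\phi=(z,w)$. The latent dimension is at most $Cn$.

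*Step 3: the decoder.* For $R\in\mathcal F_j$, consider the $j$-linear map

$$T_R(z)=\sum_{S\in\mathcal F_1,\ S\subset R}\ \prod_{i=1}^{j-1}(z_i)_{\pi_i(S^{(i)})}\ U_Sz_0 .$$

Different cubes $S\subset R$ have different labels $(\pi_i(S^{(i)}))_{1\le i<j}$. Step 2 remains valid if each $U_S$ is composed with an orthogonal matrix. By Proposition 2, we may thus assume $\|T_R\|\le C$ for all $R$. Define

$$\Psi(z,w)=\frac{h^r}{(\ell_0\cdots\ell_{j-1})^\rho}\ \zeta(z/\lambda)\sum_{R\in\mathcal F_j}\chi_R(w)\,T_R(z),$$

where $\zeta$ is a fixed radial cutoff, equal to $1$ at all the points $z(x)/\lambda$.

On the support of $\Psi$ we have $\|z\|\le C\lambda$, and the $\chi_R$ have disjoint supports. The Leibniz rule gives $\|D^a\Psi\|\le Ch^r(\ell_0\cdots\ell_{j-1})^{-\rho}\lambda^{j-a}$ for $a\le\lceil s\rceil$. By (R2), $\|\Psi\|_s\le Ch^r/\Theta_j$.

*Step 4: exactness.* If $x$ lies in no cube $2S$ with $S\in\mathcal F_1$, then $z_0(x)=0$ and $\Psi(\phi(x))=0=g(x)$. If $x\in2S$, then $x\in2S^{(i)}$ for every $i$. Hence $z_i(x)=\ell_i^\rho\mathbf e_{\pi_i(S^{(i)})}$ for $1\le i<j$, and $\chi_{S^{(j)}}(w(x))=1$. Only the term indexed by $S$ survives, and

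$$\Psi(\phi(x))=U_SU_S^*g^S(x)=g(x).\qquad∎$$

**Theorem 3.4.** *There is $K'=K'(d,r,\rho,s)$ such that, if $\|\mathcal G\|_r\le1$, $B\ge K'$ and $n\ge K'\log B$, then*

$$e_\infty(\mathcal G;n,B)\le\min\{d_n(\mathcal G),\ Ch_*(n,B)^r\}.$$

*Proof.* Let $V$ be a finite-dimensional subspace. The orthogonal projection $P_V\mathcal G$ is represented exactly, with latent dimension $\dim V$ and norms at most $C$, by its coordinates and a truncated linear decoder. This gives the bound $d_n(\mathcal G)$.

For the other bound, we show that for all real $n,B\ge1$ the error $Ch_*(n,B)^r$ is reached with latent dimension at most $C_1(n+\log B)$ and decoder norm at most $C_1B$. Applying this to $n/(2C_1)$ and $B/C_1$ proves the theorem, by Proposition 1.

*Decomposition into details.* For the dyadic cubes $Q$ of side $2^{-l}$, take smooth functions $\psi_Q$ supported in $2Q$, with sum $1$ on $X$ and $\|D^i\psi_Q\|\le C2^{li}$. Let $p_Q$ be the Taylor polynomial of $\mathcal G$ of degree $\lceil r\rceil-1$ at the centre of $Q$, and put $I_l\mathcal G=\sum_Q\psi_Qp_Q$. On $X$ we have $\|\mathcal G-I_l\mathcal G\|\le C2^{-lr}$ and

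$$I_l\mathcal G-I_{l-1}\mathcal G=\sum_Q\psi_Q\sum_{Q'}\psi_{Q'}\,(p_Q-p_{Q'}),$$

where $Q'$ has side $2^{1-l}$. If $2Q$ meets $2Q'$, Taylor's theorem gives $\|D^i(p_Q-p_{Q'})\|\le C2^{-l(r-i)}$ on $2Q$. So the right side is a detail at scale $2^{-l}$.

*Coarse levels.* Let $l_0$ be the least integer with $2^{-l_0}\le n^{-1/d}$. Let $V$ be spanned by the coefficients of the $p_Q$ of level $l_0$, so that $\dim V\le Cn$. We represent $P_V\mathcal G$ linearly, as above. The remainder $\mathcal G'=\mathcal G-P_V\mathcal G$ satisfies $\|\mathcal G'\|_r\le1$ and $I_{l_0}\mathcal G'=0$.

Let $L$ be the largest integer with $2^{-L}\ge h_*$, and put $g_l=I_l\mathcal G'-I_{l-1}\mathcal G'$. Then

$$\Big\|\mathcal G'-\sum_{l_0<l\le L}g_l\Big\|_{L^\infty}\le C2^{-r\max\{L,l_0\}}\le Ch_*^r .$$

*Fine levels.* For $l_0<l\le L$, set $\vartheta_l=\max\{2^{-l},2^lh_*\}\le1$. For each $\epsilon>0$, we have $\sum_l\vartheta_l^\epsilon\le C(\epsilon)$.

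Apply Lemma 1 to $g_l$ with $n_l=\max\{1,n\vartheta_l^\epsilon\}$, and then apply (R3) with $A=\vartheta_l^{-\epsilon}$. We obtain $g_l=\Psi_l\circ\phi_l$ with $\|\phi_l\|_\rho\le\vartheta_l^\epsilon$. By Proposition 1(a) and (c),

$$\|\Psi_l\|_s\le C\vartheta_l^{-\epsilon s}\frac{2^{-lr}}{\Theta(2^{-l},n_l)}\le CB\,\vartheta_l^{\epsilon_0-C\epsilon}.$$

Fix $\epsilon$ so that the last exponent is at least $\epsilon_0/2$. Then

$$\sum_l\|\phi_l\|_\rho\le C,\qquad\sum_l\|\Psi_l\|_s\le CB,\qquad\sum_ln_l\le Cn+L\le C(n+\log B).$$

Rules (R4) and (R3) complete the proof. ∎

Theorems 3.3 and 3.4 together give our main result.

**Theorem 3.5.** *Under Assumption 1, for every $\gamma$, every $B\ge K'$ and every $n\ge K'\log B$,*

$$c\min\{\gamma_{Kn},h_*^r\}\le\sup_{\mathcal G\in\mathcal K_\gamma}e_2(\mathcal G;n,B)\le\sup_{\mathcal G\in\mathcal K_\gamma}e_\infty(\mathcal G;n,B)\le\min\{\gamma_n,Ch_*^r\},$$

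*with $h_*$ given by (3). In particular, for fixed $B$ and $\gamma_N=N^{-\alpha}$, both suprema have exact order*

$$n^{-\max\{\alpha,\ \kappa r/d\}},$$

*with $\kappa$ given by (2).*

**Remark 2.** Composing the decoder with the projection onto $N$ POD modes does not increase its norm, and adds at most $\tau_N(\mathcal G)$ to the $L^2$ error. The upper bound is therefore attained in the POD-DL-ROM format. For fixed $B$, it suffices to take $N\asymp n^\kappa$.

## 4 Comparative analysis with existing strategies

### 4.1 Smooth autoencoders vs POD: the role of the encoder

Let $s'\ge1$, $s>\max\{r,1\}$ and $\rho=\min\{r,s'\}$. Then Assumption 1 holds. An encoder $\Psi':H\to\mathbb R^n$ with $\|\Psi'\|_{s'}\le1$ induces the reduced map $\phi=\Psi'\circ\mathcal G$, which is bounded in $C^\rho$ by (R1). Hence Theorems 3.2 and 3.3 apply to autoencoders, with $B$ replaced by $CB$.

If $s'\ge r$, then $\kappa=1$. For fixed $B$, the worst-case error over $\mathcal K_\gamma$ is at least a multiple of $\min\{\gamma_{Kn},n^{-r/d}\}$. POD with $n$ modes already achieves $\min\{\gamma_n,Cn^{-r/d}\}$. Thus *in the worst case, such autoencoders improve on POD by at most constant factors in dimension and error, whatever the decay $\gamma$.* This covers the setting of the main theorem of [4], where $r=1$ and $s'\ge2$.

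If $s'<r$, the rate in Theorem 3.5 exceeds the linear rate $\max\{\alpha,r/d\}$ exactly when $\alpha<\kappa r/d$. The upper bound is attained by an autoencoder whenever $\mathcal G$ has a left inverse $\mathcal R:H\to\mathbb R^d$ with $\|\mathcal R\|_{s'}<\infty$. Indeed, one extends $\phi$ to $\mathbb R^d$ by higher-order reflection and takes $\Psi'=\phi\circ\mathcal R$.

### 4.2 Smooth vs Lipschitz and polynomial decoders

Consider a travelling shock with a Lipschitz encoder. As recalled in Section 5, here $d=1$, $r=\rho=1/2$ and $\tau_N\asymp N^{-1/2}$. For $1<s\le2$, formula (3) and Theorem 3.2 give

$$\text{error}\ \ge\ c\,B^{-1/(s-1)}\,n^{-1/2}. \tag{6}$$

For $s=1$, the theorem of [7] gives exponential convergence. So any uniform Hölder bound on the Jacobian of the decoder restores the Kolmogorov rate.

For polynomial decoders of degree $m$, the lower bound of [5] is of order $n^{-m/2}$. If the encoder is uniformly Lipschitz and the decoder is uniformly $C^2$ on a ball containing the latent states, (6) improves it to $n^{-1/2}$ for every degree.

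The bound also applies to networks of arbitrary width whose activation and its derivative are $1$-Lipschitz, such as tanh or ELU. Suppose that the encoder and the decoder have $L$ layers, with spectral norms at most $\Lambda$, where $\Lambda\ge1$. Both maps are $\Lambda^L$-Lipschitz, and the Jacobian of the decoder is $L\Lambda^{2L}$-Lipschitz. By Remark 1, (R3) and (6), the error on the shock is at least $c/(L\Lambda^{4L}\sqrt n)$.

## 5 Benchmark test case: perfect embeddings for transport

On the torus $\mathbb T^d$, consider

$$\partial_tu+\partial_{y_d}u=0,\qquad u(y,0)=f(y-(\boldsymbol\mu,0)),$$

so that $\mathcal G(x)=f(\cdot-x)\in H=L^2(\mathbb T^d)$. We assume that $|\hat f(\omega)|\asymp(1+\|\omega\|)^{-r-d/2}$ on $\mathbb Z^d$, with $r>0$ not an integer. Constants may now also depend on $f$ and $s'$.

Parseval's identity shows that $\|\mathcal G\|_r<\infty$. The correlation operator is diagonal in the Fourier basis, with eigenvalues $|\hat f(\omega)|^2$. Hence $\tau_N\asymp N^{-r/d}$.

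Let $V_N$ be a POD space of dimension $N$, and let $\mathcal S_N=P_{V_N}\mathcal G(X)$. A *perfect embedding with norm $B$* is a pair $\Psi':V_N\to\mathbb R^n$, $\Psi:\mathbb R^n\to V_N$ such that

$$\|\Psi'\|_{s'}\le1,\qquad\|\Psi\|_s\le B,\qquad\Psi\circ\Psi'=\mathrm{id}\ \text{ on }\mathcal S_N .$$

**Theorem 5.1.** *Let $s'\ge1$, $s>\max\{r,1\}$ and $\rho=\min\{r,s'\}$.*

- *(i) For fixed $n$, every perfect embedding with norm $B\ge1$ satisfies $B\ge c(n)N^{(\bar\rho s-r)/d}$.*
- *(ii) Suppose that $s'\ge r$ or $s>2r$. For every sufficiently large fixed $B$, the least latent dimension of a perfect embedding with norm $B$ has exact order $N^{1/\kappa}$ as $N\to\infty$.*

*Proof.* A perfect embedding gives $e_2(\mathcal G;n,CB)\le\tau_N$. By Theorem 3.2, $h_*(n,B)\le CN^{-1/d}$. For fixed $n$, we have $h_*\asymp h_*(1,B)=B^{-1/(\bar\rho s-r)}$, which proves (i). For fixed $B$, we have $h_*\asymp n^{-\kappa/d}$, which proves the lower bound in (ii).

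If $s'\ge r$, then $\kappa=1$, and truncated linear maps with $n=N$ suffice. Assume therefore that $\rho=s'<r$ and $s>2r$. Write $m=m_*$, so that $\kappa>1$ is given by (1).

The space $V_N$ involves only frequencies $\|\omega\|_\infty<2^L$, with $2^{dL}\le CN$. We represent this part of $\mathcal G$ exactly and then project onto $V_N$. We split the frequencies into digits, as in the fast Fourier transform.

For $0\le l\le L$, consider the block $2^{l-1}\le\|\omega\|_\infty<2^l$, understood as $\{0\}$ when $l=0$. Put

$$u_l=\min\{l,L-l\},\qquad\nu_l=\frac{l+u_l/2}{\kappa},\qquad t_i=\lceil(l-i\nu_l)_+\rceil\quad(0\le i\le m).$$

Then $t_0=l$, and $t_m=0$ because $\kappa<m$. Since $\kappa\ge m-1$, formula (1) gives $\sum_{i<m}(l-il/\kappa)_+=lr/\rho$. Replacing $l/\kappa$ by $\nu_l$ increases no term, and lowers the term $i=1$ by at least $\min\{1/(2\kappa),1-1/\kappa\}\,u_l$. Therefore

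$$\rho\sum_{i<m}t_i-rl\le C-c\,u_l. \tag{7}$$

Each frequency in the block is a unique sum $\omega=\omega_0+\dots+\omega_{m-1}$ with $\omega_i\in\Omega_i$, where

$$\Omega_0=2^{t_1}\mathbb Z^d\cap[-2^l,2^l)^d,\qquad\Omega_i=2^{t_{i+1}}\mathbb Z^d\cap[0,2^{t_i})^d\quad(1\le i<m).$$

We have $\#\Omega_i\le C2^{d\nu_l}$ and $\prod_i\#\Omega_i=2^{d(l+1)}$. Define the latent coordinates

$$z_i(x)=2^{-\rho t_i}(\#\Omega_i)^{-1/2}\big(e^{-2\pi\mathrm i\,\omega\cdot x}\big)_{\omega\in\Omega_i},$$

regarded as real vectors. They are periodic, and $\|z_i\|_\rho\le C$ by (R2).

The Fourier coefficient of $\mathcal G(x)$ at $\omega$ is

$$\hat f(\omega)\,2^{d(l+1)/2}\,2^{\rho\sum_it_i}\prod_i(z_i(x))_{\omega_i}.$$

By Parseval's identity and (7), the block is thus the real part of an $m$-linear function of $(z_0,\dots,z_{m-1})$ with norm at most $C2^{-cu_l}$.

Multiply the coordinates of block $l$ by $2^{-cu_l/(2m)}$, and compensate in the multilinear map. The norms of the coordinates and of the multilinear maps are then summable over $l$, uniformly in $L$. After summing, projecting onto $V_N$ and truncating, we obtain $\|\phi\|_\rho\le C$ and $\|\Psi\|_s\le C$. Since $\kappa\nu_l\le L-(L-l)/2$, the latent dimension is at most

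$$C\sum_{l\le L}2^{d\nu_l}\le C2^{dL/\kappa}\le CN^{1/\kappa}.$$

It remains to construct the encoder. For large $N$, the space $V_N$ contains the first harmonic in each direction. A linear map of norm at most $C$ therefore sends $P_{V_N}\mathcal G(x)$ to $(e^{-2\pi\mathrm ix_i})_{i\le d}\in\mathbb C^d$. Being periodic, $\phi$ is a function on this torus. We extend it to $\mathbb C^d$ by the retraction $v_i\mapsto v_i/|v_i|$ and a fixed cutoff. The composition is an encoder with $\|\Psi'\|_{s'}\le C$, and (R3) concludes the proof. ∎

The table lists some cases with $d=1$ and large $s$. The profiles $|\sin\pi y|^\beta$, for which $r=\beta+1/2$, are periodic counterparts of the benchmark $|y-\mu|^\beta$ of [4].

| Profile | $r$ | $s'$ | $\kappa$ | Order of the least $n$ |
|---|---|---|---|---|
| sawtooth (shock) | $1/2$ | $\ge1$ | $1$ | $N$ |
| $\beta=1$ | $3/2$ | $2$ | $1$ | $N$ |
| $\beta=1$ | $3/2$ | $1$ | $2$ | $N^{1/2}$ |
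| $\beta=7/3$ | $17/6$ | $2$ | $12/7$ | $N^{7/12}$ |
| $\beta=3$ | $7/2$ | $2$ | $12/5$ | $N^{5/12}$ |

**Remark 3.** The complexity comparison in [4] keeps $n$ fixed and treats the norms of the perfect embedding as constants. Here accuracy $\varepsilon$ requires $N\gtrsim\varepsilon^{-d/r}$, so for $r>1$ Theorem 5.1(i) forces $B\gtrsim\varepsilon^{1-s/r}$. Up to logarithms, Yarotsky's estimate [17] for the decoder then reads $N(B/\varepsilon)^{n/s}\gtrsim N\varepsilon^{-n/r}$. The smoothness $s$ cancels. For $n\ge d$, this estimate is no better than the bound $N\varepsilon^{-d/r}$ for POD followed by a dense network.

## Conclusions

We have determined the worst-case approximation power of ROMs with smooth decoders, up to constant factors:

- (i) the rate in the latent dimension is $\max\{\alpha,\kappa r/d\}$, so fast POD decay and nonlinear compression do not compound;
- (ii) the mechanism proposed in [4], a rough encoder followed by a smooth decoder, gives a gain only if the encoder is rougher than the solution map, and the gain is then the finite power $\kappa$;
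- (iii) for transported profiles of finite regularity, the perfect embedding assumption with uniform constants fails in every fixed latent dimension, and for large $s$ it holds once $n$ is of order $N^{1/\kappa}$.

These results concern latent dimension and regularity, and do not bound the number of network weights or the training error. Problems with additional structure may compress better than the worst case. For a given problem, Theorem 3.2 limits the possible gain in terms of its POD eigenvalues.

## Appendix A Additional proofs

### A.1 Proof of Proposition 1

Since $hn^{i/d}$ is nondecreasing in $i$,

$$\Theta_j=\min_{0\le m\le j+1}h^{a_{jm}}n^{b_{jm}/d}. \tag{8}$$

The minimum is attained when $m$ is the number of indices $0\le i\le j$ with $hn^{i/d}\le1$. Statement (a) follows at once.

The inequality $h^r\le Bh^{a_{jm}}n^{b_{jm}/d}$ always holds if $a_{jm}\le r$. Otherwise it is a lower bound on $h$. Since $a_{j,j+1}\ge\bar\rho s>r$, we obtain (3).

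Let $\epsilon_0$ be the least of $\rho/2$ and the nonzero numbers $|a_{jm}-r|$. In the next two parts we omit the indices of $a$ and $b$.

*(b)* By (3), for each $j$ there is $m$ with $a>r$ and $Bn^{b/d}\le h_*^{r-a}$. By (8), $B\Theta_j\le h^r(h/h_*)^{a-r}$.

*(c)* Let $j$ attain the minimum in (3), and let $m$ be the index described after (8). Then $h^r/(B\Theta_j)=h^{r-a}B^{-1}n^{-b/d}$.

- If $a>r$, then $Bn^{b/d}\ge h_*^{r-a}$, so this ratio is at most $(h_*/h)^{a-r}$.
- If $a<r$, it is at most $h^{r-a}$.
- If $a=r$, then $m\le j$, so $hn^{m/d}>1$. As $hn^{1/d}\le1$, we have $m\ge2$. The ratio is at most $n^{-b/d}\le h^{\rho(m-1)/2}\le h^{\rho/2}$.

*(d)* The index $j=0$ contributes $0$ to (2). The index $j=1$ contributes

$$\frac{\bar\rho(s-1)}{\bar\rho(s-1)+\rho-r},$$

which equals $1$ if $\rho=r$ and exceeds $1$ if $\rho<r$. If $\rho=r$ and $j\ge2$, the choice $m=2$ shows that $j$ contributes at most $1$. This proves the first claim.

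Now suppose $\bar\rho s>2r$, and put $R=r/\rho$. Then $m_*\le k$. For $R<m\le j$, the ratio in (2) is $G(m)=m(m-1)/(2(m-R))$. We have $G(m+1)\le G(m)$ exactly when $m+1\le2R$, so $G$ is least at $m_*$. In particular, every $j\ge m_*$ contributes at most $G(m_*)$.

For $m=j+1$, the ratio equals

$$j+\frac{\rho j(2R-j-1)}{2(a_{j,j+1}-r)},\qquad\text{where }a_{j,j+1}\ge\bar\rho s\ge\rho m_*>r .$$

Replacing $a_{j,j+1}$ by $\rho m_*$ turns this into $j(2m_*-j-1)/(2(m_*-R))$. That value is at most $G(m_*)$, with equality for $j=m_*$. For $j<m_*$ the replacement can only increase the ratio, and for $j=m_*$ it can only decrease it. Hence every $j<m_*$ contributes at most $G(m_*)$, and $j=m_*$ contributes exactly $G(m_*)$. This is (1).

Finally, write $2R=m_*+\theta$ with $0\le\theta<1$. Then $\kappa=m_*(m_*-1)/(m_*-\theta)$, which lies in $[m_*-1,\ m_*-1+\theta]$. ∎

### A.2 Proof of Proposition 2

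Take the $O_{\mathbf i}$ independent and Haar distributed. Fix unit vectors $z_0,\dots,z_{j-1}$ and put $a_{\mathbf i}=(z_1)_{i_1}\cdots(z_{j-1})_{i_{j-1}}$, so that $\sum a_{\mathbf i}^2=1$.

The vectors $\theta_{\mathbf i}=O_{\mathbf i}z_0$ are independent and uniform on the sphere. Realize them as $\Gamma_{\mathbf i}/\|\Gamma_{\mathbf i}\|$, with $\Gamma_{\mathbf i}$ independent standard Gaussian vectors in $\mathbb R^{n_1}$. Then $\mathbb E[\Gamma\mid\theta]=b\theta$, where $b=\mathbb E\|\Gamma_{\mathbf i}\|\ge\sqrt{n_1}/2$.

The function $F(\Gamma)=\|\sum_{\mathbf i}a_{\mathbf i}V_{\mathbf i}\Gamma_{\mathbf i}\|$ is convex and $1$-Lipschitz, and $\mathbb EF(\Gamma)^2\le n_1$. Gaussian concentration [3, Theorem 5.5] states that $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$ for every $1$-Lipschitz function of a standard Gaussian vector. Together with Jensen's inequality, it gives

$$\mathbb Ee^{tbF(\theta)}\le\mathbb Ee^{tF(\Gamma)}\le e^{t\sqrt{n_1}+t^2/2},\qquad t>0 .$$

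With $t=\sqrt{n_1}$, we obtain $\mathbb P\{\|T(z_0,\dots,z_{j-1})\|>u\}\le e^{(3-u)n_1/2}$.

Each of the $j$ unit spheres has a $1/(2j)$-net with at most $(1+4j)^{n_1}$ points. Take $u=4+2j\log(1+4j)$. By a union bound, some choice of the $O_{\mathbf i}$ makes $T$ bounded by $u$ on the product of the nets. Multilinearity gives $\|T\|\le u+\|T\|/2$, so $\|T\|\le2u$. ∎
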